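# On Sampling to a Target with the Benjamini–Hochberg Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract:** Planning a study for the Benjamini–Hochberg procedure requires knowing how the p-values depend on the sample size. The obvious alternative, adding samples until the results meet a target, breaks the guarantee on the false discovery rate (FDR). We determine the exact price of this practice for independent tests whose p-values may depend on each other arbitrarily across the $K$ interim analyses. Suppose that the study may stop only when the target is met, and must stop once the target cannot be undone by altering fewer than $W$ tests. We give a randomized rule under which the unmodified procedure at level $\alpha$ has FDR at most $A_K(W)\alpha$, where the explicit constant $A_K(W)$ lies between $K^{1/W}$ and $K^{2/W}$. No rule has a smaller constant valid for all levels and targets. We also find the minimax excess FDR at a fixed level, for large targets and in stated ranges of $K$ and $W$. Finally, we give a design that needs neither the alternative distribution nor the proportion of true hypotheses. It controls the FDR for every number of tests and, under regularity conditions, asymptotically stops at the smallest sample size that gives a prescribed power.

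**Keywords:** multiple hypothesis testing; Benjamini–Hochberg procedure; optional stopping; sample size; minimax

## 1. Introduction

Studies that test thousands of genes at once are commonly analyzed with the Benjamini–Hochberg (BH) procedure [1]. Samples are expensive, so one wants the smallest study that finds enough of the true effects. The power of the procedure has a limit as the number of tests grows [2], and Palejev and Savov [3] gave exponential bounds for the probability of falling short of it. As they point out, using these bounds requires the proportion of true hypotheses and the alternative distribution of the p-values as a function of the sample size. For complex tests neither is available in advance.

A scientist who lacks these inputs can add samples until the procedure makes enough discoveries. For a single test this is well known to inflate the error rate [4]. Posch, Zehetmayer and Bauer [5] showed that for the false discovery rate (FDR) the inflation disappears as the number of tests tends to infinity. The finite-sample guarantees known to us instead replace each p-value by a sequentially adjusted one. The cost of such an adjustment does not decrease with the number of discoveries: with $K$ looks at the data, Bonferroni's correction divides the level by $K$. See Section 5 for related work.

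In this work we show that, for independent tests, a suitable stopping rule reduces the factor $K$ to roughly its $W$-th root. Here $W$ is the number of tests by which the scientist is prepared to overshoot the target. The p-values and the procedure remain the ordinary ones. For ten looks and $W=100$ the factor is about $1.033$, whatever the tests and the alternatives.

In more detail, Theorem 1 gives the bound for an arbitrary stopping criterion, and Corollary 1 covers infinitely many looks. Theorem 2 shows that the constant is exactly optimal when the dependence across looks is unrestricted. Theorem 3 finds the minimax excess FDR at a fixed level $\alpha$ for a large target of $r$ discoveries, provided that $W\le r^\theta$ with $\theta<2/3$, both for fixed $K$ with $W/\sqrt r\to\infty$ and for $K\to\infty$ with $\ln K=o(r)$. In the latter regime, stopping at the first look with $r$ discoveries has worst-case FDR
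$$\alpha+(1+o(1))\sqrt{2\alpha\ln K/r},$$
and ordinary z-tests attain this value. Theorem 4 returns to the planning problem of [3] and removes both unknown inputs, in a model that includes the Beta alternatives used in the workflow there.

## 2. Main Results and Their Proofs

### 2.1. Some Preliminary Notation

There are $m$ hypotheses, of which $m_0=\gamma m$ are true (null). At look $n=1,\dots,K$ we observe p-values $P_{1,n},\dots,P_{m,n}$. We call $(P_{i,n})_{n}$ the $i$-th *stream*.

**Definition 1.** Condition **(I)** holds if the null streams are independent of each other and of the collection of non-null streams, and $\mathbb P(P_{i,n}\le t)\le t$ for all null $i$, all $n$ and all $t\in[0,1]$.

Nothing is assumed about the dependence within a stream. For $\alpha\in(0,1)$ set
$$N_n(k)=\#\{i:P_{i,n}\le \alpha k/m\},\qquad R_n=\max\{0\le k\le m:N_n(k)\ge k\}.$$
At look $n$ the BH procedure rejects the $N_n(R_n)=R_n$ hypotheses with $P_{i,n}\le\alpha R_n/m$. Let $V_n$ of them be null, and put $Q_n=V_n/R_n$. Ratios $0/0$ are read as $0$.

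A *rule* is a possibly randomized stopping time $\tau\in\{1,\dots,K,\infty\}$. The BH list of look $\tau$ is reported, and nothing is reported if $\tau=\infty$. Thus
$$\mathrm{FDR}(\tau)=\mathbb E[Q_\tau;\ \tau<\infty].$$

**Definition 2.** A *monitor* is a sequence of statistics $F_n\in\{0,1,2,\dots\}$ such that $F_n$ depends on the first $n$ looks and changes by at most $1$ when one stream is altered. A rule has *tolerance* $W\in\mathbb N^+$ if $F_\tau\ge1$ whenever $\tau<\infty$, and $\tau\le n$ whenever $F_n\ge W$.

Every criterion that can fail defines a monitor, namely the least number of streams that must be altered to make it fail at look $n$. This is the analogue of the fragility index of a clinical trial [6]. Minima over streams are universally measurable, which suffices below.

The monitor of the criterion $R_n\ge r$ is
$$F_n=\Big(1+\max_{r\le k\le m}\big(N_n(k)-k\big)\Big)_+,\tag{1}$$
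because the most damaging alteration replaces the smallest p-values by $1$. A rule with tolerance $W$ for (1) reports at least $r$ discoveries when it stops. It has stopped by the first look at which $r+W-1$ p-values are at most $\alpha r/m$. The only rule with tolerance $1$ is the *naive rule* $\min\{n:R_n\ge r\}$.

### 2.2. General Inequalities for the Stopped Procedure

As in [3], let $c(x)=(1+x)\ln(1+x)-x$. The first part of the next lemma is the standard leave-out argument, see [2].

**Lemma 1.** *Let condition **(I)** hold and let $I$ be a set of $J$ null indices. Then*
$$\mathbb E\Big[R_n^{-J}\,\mathbb I_{\{\text{all of }I\text{ rejected at look }n\}}\ \Big|\ \text{streams outside }I\Big]\le(\alpha/m)^J.\tag{2}$$
*Moreover, for $x>0$ and $r\ge1$,*
$$\mathbb E\big[(1+x)^{r(Q_n-\alpha(1+x))};\ R_n\ge r\big]\le e^{-\alpha r c(x)}.\tag{3}$$

**Proof.** Let $R^I$ be the number of rejections after the p-values in $I$ are set to $0$. It depends only on the other streams. If all of $I$ is rejected, then $R_n=R^I$ and $P_{i,n}\le\alpha R^I/m$ for $i\in I$. This gives (2).

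Summing over $I$ gives $\mathbb E\big[\binom{V_n}{J}R_n^{-J}\big]\le\alpha^J/J!$. By the binomial theorem,
$$\mathbb E\big[(1+rx/R_n)^{V_n};\ R_n\ge r\big]\le e^{\alpha rx}.$$
Since $(1+rx/R)^R\ge(1+x)^r$ for $R\ge r$, we obtain (3). $\square$

Let $h_n:\{0,1,\dots\}\to[0,1]$ be non-decreasing. The *rule with hazards* $h_n$ stops at look $n$, if it has not stopped before, when an independent coin with success probability $h_n(F_n)$ succeeds.

**Proposition 1.** *Let condition **(I)** hold and let $K\le\infty$. Use the rule with hazards $h_n$ for any monitor, and run BH at a deterministic level $\alpha_n$ at look $n$. Then*
$$\mathrm{FDR}(\tau)\le\gamma\sup_{f_1,f_2,\dots}\ \sum_n\alpha_n s_{n-1}h_n(f_n+1),\qquad s_n=\prod_{j\le n}\big(1-h_j(f_j)\big),\tag{4}$$
*where the supremum is over sequences of non-negative integers.*

**Proof.** Fix a null index $i$. For each $j$ separately, let $f_j$ be the least value of $F_j$ over all alterations of stream $i$. The $f_j$ depend only on the other streams, and $f_j\le F_j\le f_j+1$. Hence
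$$\mathbb P(\tau=n\mid\text{all streams})=h_n(F_n)\prod_{j<n}\big(1-h_j(F_j)\big)\le s_{n-1}h_n(f_n+1).$$
The right-hand side does not involve stream $i$. By (2) with $J=1$, the contribution of $i$ to the FDR is at most $m^{-1}\mathbb E\sum_n\alpha_ns_{n-1}h_n(f_n+1)$. Summing over the null indices proves (4). $\square$

### 2.3. The Optimal Rule

Fix $W$. For $a=0$ or $a\ge1$ define, with $0^0=1$,
$$d(a)=\Big(\sum_{j=0}^{W-1}a^j\Big)^{-1},\qquad h^{(a)}(f)=d(a)\sum_{j=0}^{\min(f,W)-1}a^j.$$
Then $h^{(a)}(0)=0$ and $h^{(a)}(f)=1$ for $f\ge W$, so these hazards give rules with tolerance $W$. Also
$$h^{(a)}(f+1)\le a\,h^{(a)}(f)+d(a),\qquad f\ge0.\tag{5}$$
Indeed, equality holds for $f<W$, and $a+d(a)\ge1$. Define $A_k=A_k(W)$ by
$$A_0=0,\qquad A_{k+1}=A_k+\frac1{1+A_k+\dots+A_k^{W-1}}.\tag{6}$$

**Theorem 1.** *Let condition **(I)** hold and let $K<\infty$. For any monitor, the rule with hazards $h_n=h^{(A_{K-n})}$ has tolerance $W$ and satisfies*
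$$\mathrm{FDR}(\tau)\le A_K(W)\,\gamma\alpha .$$

**Remark 1.** We have $A_1=1$, $A_2=1+1/W$ and $A_K(1)=K$. Proposition A1 in Appendix A gives
$$K\le A_K(W)^W\le\min\{K^2,\ K(2+4\ln K)\}.\tag{7}$$
The proof below also allows $h_K\equiv1$. The FDR bound therefore survives if the last list is reported even when the target was never met.

**Remark 2.** Groups of correlated genes can be accommodated. Suppose that the streams form independent blocks of size at most $b$. Suppose also that, at each look, the p-values of each block are positively regression dependent on its nulls in the sense of [7]. Under this property $\mathbb E[\mathbb I_{\{P_i\le\alpha R/m\}}/R]\le\alpha/m$ for every null $i$ and every non-increasing function $R\ge0$ of the block, see [8]. Conditioning on the other blocks in Proposition 1 then proves Theorem 1 with $\lceil F_n/b\rceil$ in place of $F_n$.

**Proof of Theorem 1.** Apply (5) with $a=A_{K-n}$. Since $s_{n-1}h_n(f_n)=s_{n-1}-s_n$,
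$$s_{n-1}h_n(f_n+1)\le a(s_{n-1}-s_n)+d(a)s_{n-1}=A_{K-n+1}s_{n-1}-A_{K-n}s_n.$$
The right-hand side sums to $A_K$, and Proposition 1 applies. $\square$

**Corollary 1.** *Let condition **(I)** hold and let $K=\infty$. For any monitor, use the hazards $h^{(a_n)}$ and the levels $\alpha_n$ given by*
$$a_n=(n+1)^{2/W},\qquad \alpha_n=\frac{\alpha}{(1+3/W)\,a_n}.$$
*Then $\mathrm{FDR}(\tau)\le\gamma\alpha$.*

**Proof.** By (5), $\sum_n s_{n-1}h_n(f_n+1)/a_n\le1+\sum_n d(a_n)/a_n$. Since $d(a)/a\le\ln a/(a^W-1)$, the last sum is at most
$$\frac2W\sum_{k\ge2}\frac{\ln k}{k^2-1}<\frac3W .$$
Now use (4). $\square$

### 2.4. Optimality of the Constant

Define the minimax FDR
$$\Psi=\Psi(\alpha,r,K,W)=\sup_{m\ge r}\ \inf_\tau\ \sup\ \mathrm{FDR}(\tau).$$
The infimum is over all rules with tolerance $W$ for (1), which may use every observed p-value and its label. The inner supremum is over all configurations satisfying **(I)**.

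**Theorem 2.** *For all finite $K$ and $W$,*
$$\sup_{\alpha,r}\ \Psi(\alpha,r,K,W)/\alpha=A_K(W).$$

All lower bounds for $\Psi$ use an *auxiliary experiment* in which true and false discoveries cannot be told apart. Put $\lambda=\alpha r$ and $t=\lambda/m$. Take independent non-negative integer variables $Z_1,\dots,Z_K$ and $U_1,\dots,U_K$, where the $U_n$ are Poisson with mean $\lambda$ and the laws of the $Z_n$ do not depend on $m$. Let $T_n=Z_n+U_n$.

At look $n$, draw $T_n$ indices uniformly from those not drawn before. Give them p-values uniform on $(0,t)$, and give all other indices p-values uniform on $(t,1)$, independently. Given $T_1,\dots,T_n$, the first $n$ looks are thus independent of all the $Z_j$ and $U_j$. Set
$$L=(1-Z_\tau/R_\tau)\,\mathbb I_{\{\tau<\infty\}}\in[0,1].$$
We always let $m\to\infty$ first, so the event $\sum_nT_n>m$ may be ignored.

**Lemma 2.** *As $m\to\infty$, uniformly over rules with tolerance $W$ for (1),*
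$$\sup\mathrm{FDR}(\tau)\ge\mathbb EL-o(1).$$
*If $Z_K=r+W$, then also $\mathbb EL=\alpha+\mathbb E[L-\alpha;\ \tau<K]+o(1)$.*

**Proof.** Draw disjoint sets $H_1,\dots,H_K$ of sizes $Z_1,\dots,Z_K$ uniformly, and declare the hypotheses in their union false. Let $P_{i,n}$ be uniform on $(0,t)$ for $i\in H_n$ and uniform on $(0,1)$ otherwise, independently. This is a mixture of configurations satisfying **(I)**.

With probability tending to $1$, no stream falls below $t$ at two looks. The numbers of null p-values below $t$ at the $K$ looks converge jointly, in total variation, to $U_1,\dots,U_K$. By symmetry in the labels, the joint law of the $Z_n$ and the p-values is therefore within $o(1)$ in total variation of that in the auxiliary experiment.

Since $\alpha<1$, Chernoff's bound shows that each $R_n$ is bounded in probability. With probability tending to $1$, no false hypothesis outside $H_n$ is rejected at look $n$. When $R_n\ge r$, all of $H_n$ is rejected, so $Q_n=1-Z_n/R_n$ on this event. This proves the first claim.

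If $Z_K=r+W$, then $\tau\le K$. In the mixture, $R_K$ is independent of the earlier looks. Moreover, $1-Z_K/R_K$ is the false discovery proportion of BH with $m-Z_K$ independent uniform nulls, whose mean is $\alpha(m-Z_K)/m$ by [2]. This proves the second claim. $\square$

The least favorable $Z_n$ are shifted truncated geometric variables. If $\mathbb P(\xi=f)=d(a)a^{W-1-f}$ for $0\le f<W$, then for every function $g$, by telescoping,
$$\mathbb E\,g(\xi+1)=a\,\mathbb E\,g(\xi)+d(a)\big(g(W)-a^Wg(0)\big).\tag{8}$$

**Proof of Theorem 2.** The upper bound is Theorem 1. For the lower bound fix $r,K,W$ and let $\alpha\to0$. Take $Z_n=r-1+\xi_n$, where $\xi_n$ has the above law with $a=A_{K-n}$. For $f_j\in\{0,\dots,W\}$ put
$$\pi_n(f_1,\dots,f_n)=\mathbb P(\tau=n\mid T_j=r-1+f_j,\ j\le n),\qquad \sigma_n=1-\sum_{j\le n}\mathbb E\,\pi_j(\xi_1,\dots,\xi_j).$$

Write $Y_n(j)=N_n(r+j)-N_n(r)$. Daniels' inequality [9] states that a uniform empirical c.d.f. $\widehat F$ satisfies $\mathbb P(\sup_u\widehat F(u)/u\ge y)\le1/y$. Hence, given the $T_j$, with probability $1-O(\alpha)$ we have $Y_n(j)<j/(W+1)$ for all $j\ge1$. On this event $F_n=f_n$ and $R_n<r+W$.

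Thus, up to probability $O(\alpha)$, the rule cannot stop when $f_n=0$ and cannot continue when $f_n=W$. By (8),
$$\mathbb E\,\pi_n(\xi_1,\dots,\xi_{n-1},\xi_n+1)=a(\sigma_{n-1}-\sigma_n)+d(a)\sigma_{n-1}+O(\alpha).$$
As in Theorem 1, these terms sum to $A_K+O(\alpha)$.

The event $\{U_1=\dots=U_{n-1}=0,\ U_n=1\}$ has probability $\alpha r(1+O(\alpha))$, and $L\ge U_n/R_n$ on $\{\tau=n\}$. Therefore
$$\mathbb EL\ge\frac{\alpha r}{r+W}\big(A_K-O(\alpha)\big),$$
uniformly in the rule. Lemma 2 gives $\liminf_{\alpha\to0}\Psi/\alpha\ge A_K\,r/(r+W)$, and we let $r\to\infty$. $\square$

### 2.5. The Minimax FDR at a Fixed Level

At a fixed level, the random number of false discoveries smooths the stopping decision by itself. The next theorem shows how this effect combines with the tolerance.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and $\theta\in(0,2/3)$. Let $r\to\infty$ with $1\le W\le r^\theta$.*

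*(a) If $K\ge2$ is fixed and $W/\sqrt r\to\infty$, then $\Psi-\alpha\sim\alpha\,(A_K(W)-1)$.*

*(b) If $K\to\infty$ and $\ln K=o(r)$, then $\Psi-\alpha\sim\alpha\epsilon$, where $\epsilon>0$ solves*
$$W\ln(1+\epsilon)+\alpha r\,c(\epsilon)=\ln K.\tag{9}$$

**Remark 3.** Part (a) shows that the optimality of $A_K(W)$ is not confined to small levels. In part (b),
$$\epsilon\sim\frac{2\ln K}{W+\sqrt{W^2+2\alpha r\ln K}}.\tag{10}$$
The tolerance therefore starts to pay when $W$ reaches the order $\sqrt{\alpha r\ln K}$.

We first prove a finite-sample upper bound and a lemma.

**Proposition 2.** *Let condition **(I)** hold, and take a monitor for which $F_n\ge1$ implies $R_n\ge r$. For $x>0$ use the hazard $h(f)=(1+x)^{-(W-f)_+}\mathbb I_{\{f\ge1\}}$ at all $K$ looks. With $q=\alpha(1+x)$, for every $J\in\mathbb N^+$,*
$$\mathrm{FDR}(\tau)\le q+\frac Jr+\frac qJ+\frac{K(1+x)^{J-W}e^{-\alpha rc(x)}}{r\ln(1+x)}.\tag{11}$$

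**Proof.** Consider first the event $\{\tau<\infty,\ F_\tau>J\}$. Fix a set $I$ of $J$ null indices, and let $f_j$ be the least value of $F_j$ over alterations of the streams in $I$. If $F_n>J$, then $f_n\ge1$ and $h(F_n)\le(1+x)^Jh(f_n)$. With $s_n$ as in (4),
$$\mathbb P(\tau=n\mid\text{all streams})\,\mathbb I_{\{F_n>J\}}\le(1+x)^Js_{n-1}h(f_n).$$
The right-hand side does not involve the streams in $I$, and its sum over $n$ is at most $(1+x)^J$. Summing (2) over ordered $J$-tuples of distinct nulls gives
$$\mathbb E\big[\big((V_\tau-J)_+/R_\tau\big)^J;\ \tau<\infty,\ F_\tau>J\big]\le q^J.$$
Since $(y-1)_+\le y^J/J$ for $y\ge0$, the expectation of $(Q_\tau-J/r-q)_+$ on this event is at most $q/J$.

If $1\le F_n\le J$, the conditional probability of stopping at look $n$ is at most $(1+x)^{J-W}$. By (3) and the inequality $y_+\le e^{uy}/u$ with $u=r\ln(1+x)$,
$$\mathbb E[(Q_n-q)_+;\ R_n\ge r]\le\frac{e^{-\alpha rc(x)}}{r\ln(1+x)}.$$
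Summing over $n$ gives the last term of (11). $\square$

Below $\ell=\ln(Kr)$, and $C_0,C_1,C$ denote constants that do not depend on $r,K,W,m$ or the rule.

**Lemma 3.** *Fix $\alpha$ and let $\sqrt{r\ell}\le B\le r$. In the auxiliary experiment with $K\ge2$ suppose that $Z_K=r+W$ and*
$$\mathbb P\big(\max_{n<K}Z_n>r-\lambda+B\big)\le1/r.$$
*Then for all large $m$ and all rules with tolerance $W$ for (1),*
$$\sup\mathrm{FDR}(\tau)\ge\alpha+\frac1r\,\mathbb E[U_\tau-\lambda;\ \tau<K]-\frac{C\sqrt{B\ell}}r.\tag{12}$$
*Moreover, given $T_1,\dots,T_K$, the probability of stopping at a look with $T_n<r-C_0\ell$ is at most $1/r$.*

**Proof.** Given the $T_j$, the variable $Y_n(j)$ is binomial with mean $\alpha j(m-T_n)/(m-\lambda)$. By Bernstein's inequality and a union bound, with conditional probability at least $1-1/r$,
$$Y_n(j)\le\tfrac{1+\alpha}2\,j+C_0\ell\qquad\text{for all }n,j.$$
If $R_n=r+j\ge r$, then $r+j=T_n+Y_n(j)$, and so
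$$0\le\tfrac{1-\alpha}2\,j\le T_n-r+C_0\ell.\tag{13}$$
This proves the last claim.

Outside a further event of probability at most $C/r$, for all $n<K$ we have $|U_n-\lambda|\le C\sqrt{r\ell}$ and $Z_n\le r-\lambda+B$. Then (13) forces $j\le C_1B$. By Bernstein's inequality we may also assume $|Y_n(j)-\alpha j|\le C\sqrt{B\ell}$ for all $j\le C_1B$ and $n<K$. On $\{\tau=n<K\}$ it follows that
$$L-\alpha=\frac{U_n-\lambda+Y_n(j)-\alpha j}{r+j}=\frac{U_n-\lambda}r+O\Big(\frac{\sqrt{B\ell}}r+\frac{B\sqrt{r\ell}}{r^2}\Big).$$
The second error term is at most the first, since $B\le r$. The exceptional events contribute $O(\sqrt\ell/r)$, by $0\le L\le1$, the bound $\mathbb E\max_n(U_n-\lambda)^2\le Cr\ell$ and the Cauchy–Schwarz inequality. Lemma 2 now gives (12). $\square$

**Proof of Theorem 3.** *(a)* The upper bound is Theorem 1. For the lower bound choose an integer $b$ with $b/\sqrt r\to\infty$ and $b/W\to0$. Put $W'=W+2b$ and $A'_k=A_k(W')$. For $n<K$ let
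$$Z_n=z+\xi_n,\qquad z=r-\lfloor\lambda\rfloor-b,$$
where $\xi_n$ has the law in (8) with parameters $W'$ and $a=A'_{K-n}$. Let $Z_K=r+W$. Lemma 3 applies with $B=3W+\sqrt{r\ell}$, and its error term is $o(1/W)$ because $\theta<2/3$.

Put $\sigma_n=\mathbb P(\tau>n)$. Let $g_n(f)$ be the probability of $\{\tau=n\}$ when $Z_n$ is replaced by $z+f$. Since $|U_n-\lambda|=o(b)$ in probability, the last claim of Lemma 3 gives $g_n(0)=o(1)$. The tolerance gives $g_n(W')=\sigma_{n-1}+o(1)$.

We use the Poisson identity $\mathbb E[Ug(U)]=\lambda\mathbb E\,g(U+1)$ and then (8), in which $d(a)\le1/W'$ and $a^{W'}\le K^2$. This yields
$$\frac1\lambda\mathbb E[U_n-\lambda;\ \tau=n]=\mathbb E[g_n(\xi_n+1)-g_n(\xi_n)]=(A'_{K-n+1}-1)\sigma_{n-1}-(A'_{K-n}-1)\sigma_n+o(1/W).$$
The sum over $n<K$ is $A'_K-1+o(1/W)$. By Proposition A1 this is asymptotic to $A_K(W)-1$, which has order $1/W$. Now (12) proves (a).

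*(b), upper bound.* Equation (9) implies $\epsilon\to0$ and hence (10). Write $\Lambda(\epsilon)$ for the left-hand side of (9). For fixed $\eta\in(0,1)$,
$$\Lambda((1+\eta)\epsilon)\ge(1+\eta-o(1))\ln K,\qquad\Lambda((1-\eta)\epsilon)\le(1-\eta+o(1))\ln K.\tag{14}$$
Passing to subsequences, we may assume that $r\epsilon^2$ is bounded or tends to infinity. In the first case $\epsilon\sim\ln K/W$, and Theorem 1 with (7) gives the bound.

In the second case use (11) with $x=(1+\eta)\epsilon$ and $J=\lceil\sqrt r\rceil$. Since $Jx=O(\sqrt{\ln K})$, the numerator of the last term is eventually at most $1$ by (14). The last three terms of (11) are then $o(\epsilon)$, and $\eta$ is arbitrary.

*(b), lower bound.* Put
$$x=(1-\eta)\epsilon,\qquad\nu=\lambda(1+x),\qquad D=\lceil\sqrt{\ln K}/x\rceil,\qquad z=r-\lceil C_0\ell\rceil-\lceil\nu\rceil-D.$$
Then $z\ge0$ for large $r$. For $n<K$ take $Z_n=z+\xi_n$, where $\mathbb P(\xi_n\ge j)=(1+x)^{-j}$ for $j\ge0$, and let $Z_K=r+W$.

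By (10) and $\theta<2/3$, we have $\epsilon=O(\sqrt{\ell/r})$ and $\ell/r=o(\epsilon^{3/2})$. Lemma 3 therefore applies with $B=C\ell/\epsilon$, where $C$ may depend on $\eta$, and its error term is $O(\ell/(r\sqrt\epsilon))=o(\epsilon)$.

By Bayes' formula, given all the $T_j$, the variable $U_n$ is Poisson with mean $\nu$ conditioned to be at most $u=T_n-z$. Its conditional mean is
$$\nu\Big(1-p_u\Big/\sum_{v\le u}p_v\Big),$$
where $p_v$ are the Poisson$(\nu)$ probabilities. These are non-increasing for $v\ge\nu$. If $T_n\ge r-C_0\ell$, then $u\ge\lceil\nu\rceil+D$, so the conditional mean is at least $\nu(1-1/D)=\lambda+(1-o(1))\lambda x$. In other words, the false discoveries are inflated at whichever look the rule may choose. With the last claim of Lemma 3,
$$\mathbb E[U_\tau-\lambda;\ \tau<K]\ge(1-o(1))\,\lambda x\,\mathbb P(\tau<K)-C.\tag{15}$$

It remains to show that $\mathbb P(\tau<K)\to1$. Changing measure to the Poisson$(\nu)$ law on $[\nu,\nu+\sqrt\nu]$ gives
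$$\mathbb P(U_n\ge\nu)\ge\exp\big(-\lambda c(x)-O(1+x\sqrt\nu)\big).\tag{16}$$
Each of $x\sqrt\nu$, $xD$ and $x\ell$ is $o(\ln K)$. Hence
$$\mathbb P(T_n\ge r+W)\ge\mathbb P(U_n\ge\nu)\,(1+x)^{-(W+\lceil C_0\ell\rceil+D)}\ge e^{-\Lambda(x)-o(\ln K)}\ge K^{-1+\eta-o(1)}.$$
These $K-1$ events are independent, and each forces $\tau<K$. Thus $\mathbb P(\tau<K)\to1$. Combining (12) and (15) and letting $\eta\to0$ completes the proof. $\square$

### 2.6. The Naive Rule

For $W=1$ the worst case in Theorem 3(b) occurs already for the most common test.

**Proposition 3.** *Let the streams be the p-values of independent one-sided z-tests, based at look $n$ on the first $n$ of a sequence of i.i.d. normal observations with unit variance. For $K\ge2$ and every integer $v\in[\alpha r,r]$, the supremum over $m$ and the means of the FDR of the naive rule is at least*
$$\alpha+\Big(\frac vr-\alpha\Big)\Big(1-\mathbb P(U<v)^{K-1}\Big),\qquad U\sim\mathrm{Poisson}(\alpha r).\tag{17}$$

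**Remark 4.** Taking $v=\lceil\nu\rceil$ and using (16) shows that z-tests attain the excess $(1+o(1))\sqrt{2\alpha\ln K/r}$ of Theorem 3(b). If instead $\ln K\ge\delta r$ for a fixed $\delta>0$, then (16) with a small fixed $x$ keeps (17) bounded away from $\alpha$. Together with (11), this shows that as $r\to\infty$ the worst-case FDR of the naive rule is at most $\alpha+o(1)$ if and only if $\ln K=o(r)$.

**Proof of Proposition 3.** Give $r-v$ streams the mean $m$, give $r$ streams the mean $\sqrt{2\ln m/(K-1/2)}$, and let the rest be null. Let $m\to\infty$. The $R_n$ are bounded in probability. With probability tending to $1$, the first group is rejected at every look and the second at look $K$ only.

The z-scores of one null stream at two different looks have correlation below $1$. For fixed $y$, both p-values are therefore below $y/m$ with probability $o(1/m)$. Hence the point processes $\{mP_{i,n}:i\text{ null}\}$ converge to independent Poisson processes, and the pairs $(R_n,V_n)$ are asymptotically independent.

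At a look $n<K$, the target is met if $v$ null p-values are at most $\alpha r/m$. Stopping there gives $Q_n=1-(r-v)/R_n\ge v/r$. If no such look stops the study, it stops at look $K$, and $\mathbb EQ_K\to\alpha$. This gives (17). $\square$

The inflation has a single source. Call a look $n<\tau$ a *near miss* if $\max_{r\le k\le m}(N_n(k)-k)=-1$, that is, if the target was missed by one p-value.

**Proposition 4.** *Under condition **(I)**, for every $K\le\infty$, the naive rule satisfies*
$$\mathbb E[Q_\tau;\ \tau<\infty,\ \text{no near miss}]\le\gamma\alpha.$$

**Proof.** For a null $i$, let $\tau_i$ and $R^i$ be the stopping time and the number of discoveries after stream $i$ is replaced by zeros. They are independent of stream $i$. The replacement raises each $N_n(k)$ by $0$ or $1$. If there is no near miss and $i$ is reported, then $\tau_i=\tau$ and $R^i=R_\tau$. The contribution of $i$ is therefore at most
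$$\mathbb E\big[\mathbb I_{\{P_{i,\tau_i}\le\alpha R^i/m\}}/R^i;\ \tau_i<\infty\big]\le\alpha/m.\qquad\square$$

### 2.7. Reaching a Prescribed Power

We now aim at a power $l\in(0,1)$. The power at look $n$ is $S_n^*=(R_n-V_n)/(m-m_0)$. Let $m\ge3$, $W=\lceil\sqrt m\rceil$ and $\omega=1/\ln m$. Compute $N_n(k)$ at the level $\alpha_n$ of Corollary 1, and put
$$M_n=\#\{i:P_{i,n}>1-\omega\},\qquad \widehat\gamma(u)=\min\Big\{1,\frac u{m\omega}\Big\},\qquad \rho(u)=\max\Big\{1,\ \frac{lm(1-\widehat\gamma(u))}{1-\alpha\widehat\gamma(u)}\Big\}.$$
Here $\widehat\gamma(M_n)$ is Storey's estimator [10], and $\rho(M_n)$ estimates the number of discoveries needed for power $l$.

Let $R_n^{[f]}$ be the largest $k\ge1$ with $N_n(k)-f\ge k$, or $0$ if there is none. Define
$$F_n=\min\{f\ge0:R_n^{[f]}<\rho(M_n-f)\}.\tag{18}$$
This is a monitor, because $\rho$ is non-increasing and one stream changes $M_n$ and each $N_n(k)$ by at most $1$.

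We evaluate the design in the model of [3], imposed at each look. The proportion $\gamma\in(0,1)$ is fixed, the streams are independent, and the null p-values are uniform. The non-null p-values at look $n$ have a continuous c.d.f. $G_n$ that does not depend on $m$, with $G_n(\alpha)<1$. Condition **(M)** of [3] requires $G_n(t)/t$ to be strictly decreasing on $(0,\alpha]$ and to tend to infinity at $0$. The equation
$$\gamma\alpha x+(1-\gamma)G_n(\alpha x)=x\tag{19}$$
then has a unique root $x_n\in(0,1)$. The limit of the power at look $n$ is
$$\Pi_n=G_n(\alpha x_n)=x_n\frac{1-\alpha\gamma}{1-\gamma}.$$

**Theorem 4.** *Use the rule and levels of Corollary 1 with the monitor (18).*

*(a) Under condition **(I)** alone, $\mathrm{FDR}(\tau)\le\gamma\alpha$.*

*(b) In the model above, suppose that $\Pi_n<l$ for $n<n^*$ and $\Pi_{n^*}>l$. For $n\le n^*$ assume **(M)** and $(1-G_n(t))/(1-t)\to0$ as $t\to1$. Then there is $\kappa>0$, depending on the model, such that for all large $m$,*
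$$\mathbb P(\tau=n^*,\ S_\tau^*\ge l)\ge1-e^{-\kappa m/\ln m}.$$

**Remark 5.** Every Beta distribution $B(a,b)$ with $a<1<b$ satisfies the assumptions on $G_n$. The look $n^*$ is the one chosen by a planner who knows $\gamma$ and all the $G_n$, whereas the design uses only $\alpha$ and $l$.

**Proof of Theorem 4.** Part (a) is Corollary 1. For (b) fix $\delta>0$. We have $\mathbb EM_n/(m\omega)\to\gamma$. The Dvoretzky–Kiefer–Wolfowitz inequality [11] bounds by $2e^{-2k\delta^2}$ the probability that an empirical c.d.f. of $k$ i.i.d. variables deviates by more than $\delta$. Combine it with Bernstein's inequality for $M_n$. With probability at least $1-e^{-\kappa m\omega}$, at all looks $n\le n^*$, the null and non-null empirical c.d.f.s are within $\delta$ of their means and $|M_n/(m\omega)-\gamma|\le\delta$.

The left-hand side of (19) minus $x$ is continuous, positive on $(0,x_n)$ and negative on $(x_n,1]$. Also $\alpha_n\to\alpha$ and $W=o(m\omega)$. Put $x^\circ=l(1-\gamma)/(1-\alpha\gamma)$. Given $\eta>0$, for small $\delta$ and large $m$ the event above therefore implies
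$$|R_n^{[f]}/m-x_n|\le\eta,\qquad|\rho(M_n-f)/m-x^\circ|\le\eta,\qquad|S_n^*-\Pi_n|\le\eta$$
for all $0\le f\le W$ and $n\le n^*$. Since $x_n<x^\circ<x_{n^*}$ for $n<n^*$, a small $\eta$ gives $F_n=0$ for $n<n^*$, $F_{n^*}\ge W$ and $S_{n^*}^*\ge l$. $\square$

## 3. Workflow

For a study with at most $K$ looks and a target of $r$ discoveries, the steps are as follows:

1. choose the tolerance $W$ and compute $A_0,\dots,A_K$ from (6);
2. set $\alpha$ to the desired FDR divided by $A_K$;
3. at look $n$ compute the usual p-values from all samples collected so far, and then $F_n$ from (1);
4. stop with probability $h^{(A_{K-n})}(F_n)$, using random numbers drawn independently of the data;
5. on stopping, report the BH list at level $\alpha$.

Under **(I)**, inequality (3) and a union bound give, for every $x>0$,
$$\mathbb P\big(\tau<\infty,\ R_\tau-V_\tau<(1-\alpha(1+x))\,r\big)\le Ke^{-\alpha rc(x)}.\tag{20}$$
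Any upper bound on the number of false hypotheses turns (20) into a finite-sample guarantee on the power, with no assumption on the alternatives.

## 4. Results

Table 1 lists values of the recursion (6). Its first row is Bonferroni's factor.

**Table 1.** The optimal factor $A_K(W)$, rounded to three decimals.

| $W$ | $K=2$ | $K=3$ | $K=5$ | $K=10$ |
|---|---|---|---|---|
| 1 | 2 | 3 | 5 | 10 |
| 10 | 1.100 | 1.163 | 1.246 | 1.365 |
| 30 | 1.033 | 1.053 | 1.079 | 1.113 |
| 100 | 1.010 | 1.016 | 1.023 | 1.033 |

Some correction is needed. With $\alpha=0.05$ and ten looks at z-tests, (17) shows that the FDR of the naive rule can exceed $0.10$ for $r=20$ (take $v=3$) and $0.07$ for $r=100$ (take $v=8$).

Consider next a study of the size used in the tables of [3], with $20{,}000$ genes of which at most $2000$ are non-null. Take $K=10$, $W=100$, $\alpha=0.0483$ and $r=1720$. By Theorem 1 the FDR is below $0.05$. By (20) with $x=0.44$, the probability of stopping with power below $80\%$ is less than $0.01$. The study ends at the latest when $1819$ p-values are below $0.00415$. These statements require only condition **(I)**.

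## 5. Discussion

### 5.1. Related Work

Power calculations for a sample size fixed in advance are developed in [2,3,12]. Gao [13] also targets a number of discoveries, but does so by adapting the level.

The closest work is [5]. It shows that a data-dependent common sample size does not affect the FDR in the limit of many tests, and it handles the global null by requiring enough rejections before early stopping. Our results give finite-sample bounds, identify the optimal rule, and determine how many looks that asymptotic conclusion can withstand.

Exact sequential FDR control is available from sequential test statistics [14], always-valid p-values [15,16] and e-processes [17]. These methods protect each stream separately. Several of them allow arbitrary stopping times or dependence between tests, which we do not. Johari et al. [15] consider stopping at a fixed number of rejections with always-valid p-values. Proposition 4 is a counterpart for ordinary p-values and uses a similar leave-one-out idea.

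That randomized, stable decisions preserve validity is a principle of differential privacy and adaptive data analysis [18,19]. Our monitor is a distance to instability in the sense of [20], and our rule resembles the sparse vector technique [21]. The sum in (4) is a bound of the maximal leakage type [22]. Logarithmic lower bounds for private threshold monitoring appear in [23]. Here the protected unit is a hypothesis rather than a sampled individual. To our knowledge, the constant (6), its exact optimality for the FDR and the law (9) are new.

### 5.2. Considerations about This Work

The upper bounds require independent null streams, or the block structure of Remark 2 in the case of Theorem 1. They do not cover a latent factor shared by all genes, or preprocessing that makes all p-values dependent. The monitor must be chosen before the data are seen.

The lower bounds of Theorems 2 and 3 range over all streams satisfying **(I)**. In the least favorable configurations, the evidence against a hypothesis appears at one look and then vanishes. This class is appropriate when nothing is known about the test. Proposition 3 shows that for the naive rule, in the regime of Theorem 3(b), accumulating normal data are just as bad. For $W>1$ we have not determined whether such data allow a smaller constant. We have also not determined the minimax excess at a fixed level when $W$ is of order $r^{2/3}$ or larger, although all the upper bounds remain valid there.

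## Abbreviations

- BH: Benjamini–Hochberg
- c.d.f.: cumulative distribution function
- FDR: false discovery rate

## Appendix A. The Size of the Optimal Factor

**Proposition A1.** *The bounds (7) hold for all $K,W\ge1$. For fixed $K\ge2$, the quantity $W(A_K(W)-1)$ has a finite positive limit as $W\to\infty$.*

**Proof.** For $a\ge1$ we have $d(a)\ge1/(Wa^{W-1})$. By convexity $A_{k+1}^W\ge A_k^W+1$ for $k\ge1$, which gives the lower bound.

Put $y_k=W\ln A_k$ and $\varphi(y)=y/(e^y-1)$, with $\varphi(0)=1$. Then $y_1=0$ and
$$y_{k+1}\le y_k+W\,d(A_k)/A_k\le y_k+\varphi(y_k).$$
The function $y+\varphi(y)$ is increasing, $\varphi(y)\le e^{-y/2}$, and $1/k\le2\ln(1+1/k)$. Induction gives $y_k\le2\ln k$. Since $\varphi\le1$,
$$e^{y_{k+1}}-e^{y_k}\le2e^{y_k}\varphi(y_k)=2\big(y_k+\varphi(y_k)\big)\le2+4\ln k.$$
Summing over $k<K$ completes (7).

Finally, induction in (6) shows that $W(A_k-1)\to z_k$, where $z_1=0$ and $z_{k+1}=z_k+\varphi(z_k)$. $\square$

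## References

1. Benjamini, Y.; Hochberg, Y. Controlling the false discovery rate: A practical and powerful approach to multiple testing. *J. R. Stat. Soc. Ser. B* **1995**, *57*, 289–300.
2. Ferreira, J.A.; Zwinderman, A.H. On the Benjamini–Hochberg method. *Ann. Statist.* **2006**, *34*, 1827–1849.
3. Palejev, D.; Savov, M. On the convergence of the Benjamini–Hochberg procedure. *Mathematics* **2021**, *9*, 2154.
4. Armitage, P.; McPherson, C.K.; Rowe, B.C. Repeated significance tests on accumulating data. *J. R. Stat. Soc. Ser. A* **1969**, *132*, 235–244.
5. Posch, M.; Zehetmayer, S.; Bauer, P. Hunting for significance with the false discovery rate. *J. Am. Stat. Assoc.* **2009**, *104*, 832–840.
6. Walsh, M.; et al. The statistical significance of randomized controlled trial results is frequently fragile: A case for a Fragility Index. *J. Clin. Epidemiol.* **2014**, *67*, 622–628.
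7. Benjamini, Y.; Yekutieli, D. The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* **2001**, *29*, 1165–1188.
8. Blanchard, G.; Roquain, E. Two simple sufficient conditions for FDR control. *Electron. J. Stat.* **2008**, *2*, 963–992.
9. Daniels, H.E. The statistical theory of the strength of bundles of threads. I. *Proc. R. Soc. Lond. A* **1945**, *183*, 405–435.
10. Storey, J.D. A direct approach to false discovery rates. *J. R. Stat. Soc. Ser. B* **2002**, *64*, 479–498.
11. Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **1990**, *18*, 1269–1283.
12. Izmirlian, G. Average power and λ-power in multiple testing scenarios when the Benjamini–Hochberg false discovery rate procedure is used. *arXiv* **2018**, arXiv:1801.03989.
13. Gao, Z. Discovery-targeted false discovery rate control. *arXiv* **2026**, arXiv:2611.30031.
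14. Bartroff, J.; Song, J. Sequential tests of multiple hypotheses controlling false discovery and nondiscovery rates. *Seq. Anal.* **2020**, *39*, 65–91.
15. Johari, R.; Koomen, P.; Pekelis, L.; Walsh, D. Always valid inference: Continuous monitoring of A/B tests. *Oper. Res.* **2022**, *70*, 1806–1821.
16. Jamieson, K.; Jain, L. A bandit approach to sequential experimental design with false discovery control. In *Advances in Neural Information Processing Systems 31*, 2018.
17. Wang, H.; Dandapanthula, S.; Ramdas, A. Anytime-valid FDR control with the stopped e-BH procedure. *arXiv* **2025**, arXiv:2502.08539.
18. Dwork, C.; Feldman, V.; Hardt, M.; Pitassi, T.; Reingold, O.; Roth, A. Preserving statistical validity in adaptive data analysis. In *Proceedings of STOC*, 2015; pp. 117–126.
19. Zrnic, T.; Jordan, M.I. Post-selection inference via algorithmic stability. *Ann. Statist.* **2023**, *51*, 1666–1691.
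20. Dwork, C.; Lei, J. Differential privacy and robust statistics. In *Proceedings of STOC*, 2009; pp. 371–380.
21. Dwork, C.; Roth, A. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* **2014**, *9*, 211–407.
22. Esposito, A.R.; Gastpar, M.; Issa, I. Generalization error bounds via Rényi-, f-divergences and maximal leakage. *IEEE Trans. Inf. Theory* **2021**, *67*, 4986–5004.
23. Cohen, E.; Lyu, X.; Nelson, J.; Sarlós, T.; Stemmer, U. Lower bounds for differential privacy under continual observation and online threshold queries. In *Proceedings of COLT*, 2024.
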